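# PQMass and Mean Shifts: Worst-Case Sample Costs Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

PQMass (Lemos et al., 2025) compares two samples by counting their points in Voronoi cells whose centres are drawn from the data. We show that it can suffer the curse of dimensionality even for a difference of means. Suppose two distributions on the Euclidean unit ball of $\mathbb R^d$ have means at least $\varepsilon$ apart, which sample averages detect with $O(\varepsilon^{-2})$ samples. For each fixed $d\ge10$ and small $\varepsilon$, PQMass needs $\Omega(\varepsilon^{-\lfloor (d-1)/3\rfloor})$ samples in the worst case, whatever the number of cells. The bound holds for every statistic of the cell indices that is calibrated conditionally on the cells, and it allows any number of repetitions on fresh samples. For $\varepsilon=2/5$, the same tests need $e^{(d-1)/36}$ samples in the worst case. Since $(C/\varepsilon)^{d+2}$ samples suffice, both bounds are optimal up to a constant factor in the exponent. The cost comes from drawing the centres from the data and then conditioning on them. With data-independent centres, $O(d\varepsilon^{-2})$ samples suffice. With three data-drawn centres whose origins are used as evidence, $O(\varepsilon^{-12})$ suffice in every dimension.

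## 1 Introduction

A generative model is often assessed by a two-sample test, which asks whether generated and real samples could share one distribution. When the test does not reject, the value of that outcome depends on which errors it would have caught. The simplest error is a bias. Suppose $p$ and $q$ are supported in the unit ball and their means are at distance at least $\varepsilon$. Then $O(\varepsilon^{-2})$ samples reveal the difference in every dimension, because an average of $n$ samples has mean squared error at most $1/n$.

PQMass (Lemos et al., 2025) draws $n_R$ reference points, half from each sample, and applies Pearson's test to the counts of the remaining points in their Voronoi cells. Its authors prove two qualitative guarantees, for smooth densities and reference points drawn from a law of full support. Two cells separate $p$ from $q$ with positive probability, and the probability of separation tends to one as $n_R\to\infty$. They leave the rate open, support the use of the test in high dimension by experiments, and name a degenerate metric as its only mode of failure. Stone (2026) has since reported experiments in which PQMass misses perturbations that the energy test detects, such as white noise on MNIST. We know of no published lower bound on its sample cost for mean shifts beyond those that hold for all tests.

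Two classes of earlier negative results are related. **Minimax lower bounds** show that every test suffers from dimension on suitable nonparametric alternatives (Arias-Castro et al., 2018). They cannot give such a conclusion for mean shifts, which are easy for other tests. **Hub constructions** use the fact that, in high dimension, points near the centre of the data can be the nearest neighbours of almost all others (Hall et al., 2005; Radovanović et al., 2010). Hubs defeat particular graph-based statistics, which can be repaired by changing the statistic or the distance (Chen & Friedman, 2017; Sarkar et al., 2018). Relatedly, Conroy et al. (2026) construct point sets that need exponentially many centres before their Voronoi cells are balanced. These results concern growing dimension and give no rate in $\varepsilon$.

In this work, we bound how far the guarantees of PQMass can be improved when its reference points come from the data, as they do in the algorithm. The lower bounds apply to all *cell tests*: tests that see the counted points only through their cell indices and are calibrated conditionally on the cells. For the Euclidean metric on the unit ball, we prove the following.

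1. For fixed $d\ge10$ and small $\varepsilon$, some mean shift of size $\varepsilon$ requires $\Omega(\varepsilon^{-\lfloor(d-1)/3\rfloor})$ samples, for any $n_R$ and any number of repetitions on fresh samples.
2. For fixed $d\ge13$, some mean shifts of size $\varepsilon\to0$ leave all cell masses *exactly* equal with probability tending to one, as long as $n_R=o(\varepsilon^{-\lfloor(d-1)/2\rfloor/2})$.
3. A mean shift of size $2/5$ can require $e^{(d-1)/36}$ samples, even with unlimited retessellation from a pool of reference points that has been set aside.
4. PQMass detects every mean shift of size $\varepsilon$ with $(C/\varepsilon)^{d+2}$ samples, so these exponents have the right order. Two small changes to the method each make the cost polynomial.

The first two results are the main contribution. They rest on a construction in which a linear feature of the data can affect the cell masses only where many reference points are simultaneously tied. The third turns the hub effect into a bound that no change of statistic can overcome.

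## 2 Theory and methods

We consider Borel probability measures $p,q$ on the closed Euclidean unit ball of $\mathbb R^d$, with means $\mu_p,\mu_q$. The pair is **$\varepsilon$-shifted** if $\|\mu_p-\mu_q\|\ge\varepsilon$. We write $r=(p+q)/2$, and $\mathrm{TV}$ for the total variation distance, with values in $[0,1]$.

Reference points $z_1,\dots,z_{n_R}$ define a tessellation $\pi(x)=\arg\min_i\|x-z_i\|$, with ties going to the lowest index. The law of $\pi(x)$ for $x\sim p$ is denoted $\pi_*p$.

### 2.1 Testing from cell indices

**Designs.** A *design* is fixed before the data are seen. It consists of:

- $K$ reference points, each drawn from a prescribed one of $p$, $q$ and $r$;
- a family of tessellations, each generated by a nonempty subset of the reference points;
- $m$ *counted points* from $p$ and $n$ from $q$, each assigned to some of the tessellations.

All $N=K+m+n$ points are independent, and $N$ is the *cost*. The *record* lists the positions of the reference points and the cell index of each counted point in each tessellation assigned to it.

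A design has *reuse $t$* if its generating subsets are disjoint and each counted point is assigned to at most $t$ tessellations. One run of PQMass has reuse 1, and so does any number of runs on fresh samples.

**Cell tests.** A *cell test of level $\alpha$* is a possibly randomized decision based on the record, with the following property. For every position of the reference points, it rejects with probability at most $\alpha$ whenever the counted points are i.i.d. from a common law.

PQMass is calibrated in this conditional way. Its $\chi^2$ threshold achieves the level asymptotically, and permuting the labels of the counted points achieves it exactly. A design *detects* $(p,q)$ if some cell test of level $1/20$ rejects with probability at least $2/3$. In our lower bounds the test may be tailored to the pair.

**The null experiment.** Keep the reference points of a design, but draw every counted point from $r$. Let $\mathrm{Adv}$ be the total variation distance between the laws of the record in this experiment and in the real one. For the $i$-th counted point, let $\Pi^i$ map a point to its vector of cell indices in the assigned tessellations.

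**Proposition 2.1.** *A cell test of level $\alpha$ rejects $(p,q)$ with probability at most $\alpha+\mathrm{Adv}$, and*
$$\mathrm{Adv}\le\frac12\sum_{i=1}^{m+n}\mathbb E\,\mathrm{TV}(\Pi^i_*p,\Pi^i_*q).\tag{1}$$

*Proof.* The test rejects with probability at most $\alpha$ in the null experiment, which gives the first claim. The reference points have the same law in both experiments, and given them the index vectors are independent. Total variation is subadditive over products, and $\Pi^i_*r$ is the midpoint of $\Pi^i_*p$ and $\Pi^i_*q$. This gives (1). ∎

Detection therefore requires $\mathrm{Adv}>1/2$. For an approximately calibrated test, the same bound holds with $\alpha$ replaced by its actual rejection probability in the null experiment.

If all reference points are drawn from $r$, the null experiment is just the design run on the pair $(r,r)$. In that case our lower bounds apply to every test based on the record that is valid under $p=q$, whether or not it is conditionally calibrated.

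### 2.2 Hiding a shift behind ties

**The construction.** Fix integers $a\ge6$, $j\ge1$ and $M\ge2$, and write $[M]=\{1,\dots,M\}$. For $g\in\{0,1\}^j$, let $\mathrm{par}(g)=\sum_l g_l \bmod 2$. For $u\in[M]^a$, define
$$w(u,g)=\kappa\left(u,\ \frac{g_1}{2},\ \dots,\ \frac{g_j}{2^j},\ \frac{\mathrm{par}(g)}{2^{j+1}}\right)\in\mathbb R^{a+j+1},\qquad \kappa=\frac1{M\sqrt{a+1}}.$$
These points lie in the open unit ball, since $\|w\|^2\le\kappa^2(aM^2+1/3)<1$. We call $u$ the *grid part* of the point.

Let $p$ be the law of $w(u,g)$ when $u$ is uniform on $[M]^a$ and, independently, $g$ is uniform among strings of even parity. Define $q$ in the same way with odd parity. The last coordinate equals $0$ under $p$ and equals
$$h=\frac{1}{2^{j+1}M\sqrt{a+1}}\tag{2}$$
under $q$. Thus the pair is $h$-shifted, and one coordinate identifies the origin of every sample.

**Distances are compared lexicographically.** Let $\delta=g\oplus g'$ be the coordinatewise sum modulo 2. Then
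$$\kappa^{-2}\|w(u,g)-w(u',g')\|^2=\|u-u'\|^2+\sum_{l=1}^j4^{-l}\delta_l+4^{-j-1}\mathrm{par}(\delta).\tag{3}$$
Call $(\|u-u'\|^2,\delta_1,\dots,\delta_j)$ the *key* of the reference point $w(u',g')$, as seen from $w(u,g)$. Equal keys give equal distances. The first entry of a key is an integer, and $\sum_{l'>l}4^{-l'}=4^{-l}/3$. Hence a lexicographically smaller key gives a value of (3) that is smaller by at least $\frac23 4^{-j}$. In particular, the coordinate that carries the shift never decides a comparison.

This ordering of strings is that of the XOR metric (Maymounkov & Mazières, 2002). We combine it with the standard fact that a decision tree learns nothing about parity unless it reads every bit (see, e.g., O'Donnell, 2014).

Consider $t$ tessellations whose reference points have the form $w(u',g')$, and let $\Pi$ be their joint index map. For $u\in[M]^a$, the *finalists* of tessellation $b$ are its reference points that minimize $\|u-u'\|^2$. Let $S_b(u)$ be their number, counted by index. Call $u$ **exposed** if
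$$\sum_{b=1}^t\bigl(S_b(u)-1\bigr)\ge j.$$
The next proposition shows that only exposed grid points contribute to the difference of cell masses.

**Proposition 2.2.** *The distance $\mathrm{TV}(\Pi_*p,\Pi_*q)$ is at most the fraction of points of $[M]^a$ that are exposed.*

*Proof.* Fix a point $u$ that is not exposed. We compute $\Pi(w(u,g))$ by querying bits of $g$.

Each tessellation keeps a set of survivors, initially its finalists. Process $l=1,\dots,j$ in order. If, within every tessellation, the survivors agree in their $l$-th bit, do nothing. Otherwise query $g_l$. In each tessellation whose survivors disagree, keep only those whose $l$-th bit equals $g_l$. At the end, output the lowest surviving index of each tessellation. By the lexicographic rule, this output is $\Pi(w(u,g))$.

Each query removes at least one survivor, and no set of survivors becomes empty. So at most $\sum_b(S_b(u)-1)\le j-1$ bits are queried. The strings $g$ that produce a given run therefore form a subcube with at least one free bit, which contains equally many even and odd strings.

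Conditionally on $u$, the output thus has the same law under $p$ and $q$. Since $u$ is uniform under both measures, the claim follows. ∎

**Multiple ties are rare.** It remains to show that each additional finalist costs a small factor in probability, even when there are many reference points.

**Proposition 2.3.** *Fix $u\in[M]^a$, and draw $k$ independent uniform points of $[M]^a$. Let $S$ be the number of them at minimal distance from $u$. For every integer $i\ge1$,*
$$\mathbb P(S\ge i+1)\le C_{a,i}\left(\frac{k^{2/a}}{M^2}\right)^{i},$$
*where $C_{a,i}\ge1$ depends only on $a$ and $i$.*

*Proof.* Put $L=M^2k^{-2/a}$, so that $k/M^a=L^{-a/2}$. We may assume $L\ge1$ and $k\ge i+1$. For uniform $u'$, let
$$f(s)=\mathbb P(\|u-u'\|^2=s),\qquad F(s)=\mathbb P(\|u-u'\|^2<s).$$
A union bound over sets of $i+1$ minimizers gives
$$\mathbb P(S\ge i+1)\le\binom{k}{i+1}\sum_{s\ge0}f(s)^{i+1}(1-F(s))^{k-i-1}\le e^{i+1}\sum_{s\ge0}(kf(s))^{i+1}e^{-kF(s)}.\tag{4}$$
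The term $s=0$ of the last sum is $L^{-a(i+1)/2}\le L^{-i}$. Now let $s\ge1$ with $f(s)>0$.

To bound $f(s)$, we use Jacobi's six-square theorem (see Grosswald, 1985). It states that the number of vectors in $\mathbb Z^6$ of squared norm $s$ is
$$\sum_{c\mid s}\bigl(16\chi_4(s/c)-4\chi_4(c)\bigr)c^2,$$
where $\chi_4$ is the nontrivial character modulo 4. This is at most $20\zeta(2)s^2<33s^2$. Choosing the other $a-6$ coordinates first, we find at most $(3\sqrt s)^{a-6}\cdot33s^2\le3^as^{a/2-1}$ vectors of squared norm $s$ in $\mathbb Z^a$. Hence
$$kf(s)\le3^aL^{-1}(s/L)^{a/2-1}.$$

To bound $F(s)$, put $\lambda=\sqrt{s/a}$. Since $f(s)>0$, we have $\lambda<M$. In each coordinate, at least $\lceil\lambda\rceil$ elements of $[M]$ differ from that coordinate of $u$ by less than $\lambda$. Hence $F(s)\ge(\lambda/M)^a$, that is,
$$kF(s)\ge\bigl(s/(aL)\bigr)^{a/2}.$$

The term $s$ of the last sum in (4) is therefore at most $L^{-i-1}\psi(s/L)$, where
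$$\psi(v)=\bigl(3^av^{a/2-1}\bigr)^{i+1}e^{-(v/a)^{a/2}}.$$
Since $a/2>1$, we have $\psi(v)\le C'e^{-v}$ for all $v\ge0$, with $C'$ depending only on $a$ and $i$. Finally, $\sum_{s\ge1}e^{-s/L}\le L$. So (4) is at most $e^{i+1}(1+C')L^{-i}$. ∎

**Proposition 2.4.** *Consider $t$ tessellations with disjoint sets of at most $k$ reference points each, all drawn independently from $p$, $q$ or $r$. There is a constant $C$, depending only on $a$ and $j$, such that*
$$\mathbb E\,\mathrm{TV}(\Pi_*p,\Pi_*q)\le C\left(\frac{t\,k^{2/a}}{M^2}\right)^{j},\qquad \mathbb P(\Pi_*p\ne\Pi_*q)\le CM^a\left(\frac{t\,k^{2/a}}{M^2}\right)^{j}.\tag{5}$$

*Proof.* Whatever their origins, the reference points have independent uniform grid parts. For fixed $u$, the variables $S_1(u),\dots,S_t(u)$ are therefore independent, and Proposition 2.3 applies to each.

If $u$ is exposed, there are nonnegative integers $i_1+\dots+i_t=j$ with $S_b(u)\ge i_b+1$ for all $b$. There are at most $t^j$ such tuples, and each has at most $j$ nonzero entries. So $u$ is exposed with probability at most $Ct^j(k^{2/a}/M^2)^j$, where $C=(\max_{i\le j}C_{a,i})^j$.

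By Proposition 2.2, averaging over $u$ gives the first bound, and a union bound over $u$ gives the second. ∎

### 2.3 Lower bounds: How many samples does PQMass need?

The $a$ grid coordinates keep ties rare as the number of cells grows. The $j$ binary coordinates set the number of ties that must coincide. Different divisions of the dimension between the two give different bounds.

**Proposition 2.5.** *For each $d$ there are constants $\varepsilon_d,C_d>0$ such that, for $0<\varepsilon\le\varepsilon_d$, each of the following holds for some $\varepsilon$-shifted pair in $\mathbb R^d$.*

*(i) Let $d\ge10$ and $j=\lfloor(d-1)/3\rfloor$. Every design of cost $N$ and reuse $t$ satisfies*
$$\mathrm{Adv}\le C_d\,t^jN^2\varepsilon^{2j}.$$
*In particular, detection with reuse 1 requires $N\ge(2C_d)^{-1/2}\varepsilon^{-\lfloor(d-1)/3\rfloor}$.*

*(ii) Let $d\ge8$. Every design of cost $N$ and reuse 1, with at most $n_R$ reference points per tessellation, satisfies*
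$$\mathrm{Adv}\le C_d\,N\,n_R^{(d-7)/3}\varepsilon^{2(d-7)}.$$

*(iii) Let $d\ge13$. For a tessellation with $n_R$ reference points, each drawn independently from $p$, $q$ or $r$,*
$$\mathbb P(\pi_*p\ne\pi_*q)\le C_d\,n_R^2\,\varepsilon^{\lfloor(d-1)/2\rfloor}.$$

*Proof.* In each case we choose $a\ge6$ and $j\ge1$ with $a+j+1\le d$, and pad the construction with zero coordinates. Take
$$M=\left\lfloor \frac{1}{2^{j+1}\varepsilon\sqrt{a+1}}\right\rfloor.$$
For small $\varepsilon$ we have $M\ge2$ and $M\ge c_d/\varepsilon$, with $c_d>0$ depending only on $d$. By (2), the pair is $\varepsilon$-shifted.

For (i), take $a=2j$. With $k\le N$, the first bound in (5) is at most $Ct^jNM^{-2j}$. The sum in (1) has at most $N$ terms.

For (ii), take $a=6$ and $j=d-7$. The first bound in (5) is then $Cn_R^{j/3}M^{-2j}$, and we apply (1) again.

For (iii), take $a=j=\lfloor(d-1)/2\rfloor$ and $t=1$. The second bound in (5) is then $Cn_R^2M^{-a}$. ∎

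Part (i) holds for one pair and all choices of $n_R$ at once, so tuning the number of regions cannot avoid it. It also tolerates retessellation: for $t\le1/\varepsilon$, the cost is still $\Omega(\varepsilon^{-j/2})$.

Part (ii) shows that keeping $n_R$ bounded raises the cost to $\Omega(\varepsilon^{-2(d-7)})$. Part (iii) addresses the rate left open by Lemos et al., for data-drawn reference points. On the event $\pi_*p=\pi_*q$, even infinitely many counted points carry no evidence.

The discreteness of the construction is not needed for (i) and (ii). Appendix A extends both to smooth densities.

**A constant shift in high dimension.** Proposition 2.5 needs $\varepsilon$ to be small in terms of $d$. For a shift of constant size we use hubs instead. For a unit vector $u\in\mathbb R^{d-1}$, put
$$P(u)=(u/5,\ 2/5),\qquad Q(u)=(u,\ 0).$$
Let $p$ and $q$ now be the laws of $P(u)$ and $Q(u)$ for uniform $u$. This pair lies in the unit ball and is $2/5$-shifted.

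**Proposition 2.6.** *For this pair and $d\ge3$, every design of cost $N$ satisfies*
$$\mathrm{Adv}\le\tfrac12N^2e^{-(d-1)/18}.$$
*This holds even if every counted point is assigned to the tessellations generated by all nonempty subsets of the reference points. In particular, detection requires $N\ge e^{(d-1)/36}$.*

*Proof.* Every point has a type, $P$ or $Q$, and an independent uniform direction. Couple the real and null experiments by using the same reference points and the same direction for each counted point. Only the types of the counted points may differ.

Let $E$ be the event that $|\langle u,v\rangle|<1/3$ for every direction $u$ of a counted point and every direction $v$ of a reference point. On the unit sphere of $\mathbb R^D$, a cap $\{u:\langle u,v\rangle\ge\tau\}$ with $0\le\tau<1$ has normalized measure at most $e^{-D\tau^2/2}$ (Ball, 1997, Lemma 2.2). There are $K(m+n)\le N^2/4$ pairs, so $\mathbb P(E^c)\le\frac12N^2e^{-(d-1)/18}$.

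If $s=\langle u,v\rangle$ satisfies $|s|<1/3$, then
$$\begin{aligned}\|P(u)-P(v)\|^2&=\tfrac{2-2s}{25}<\tfrac8{75},\\ \|P(u)-Q(v)\|^2=\|Q(u)-P(v)\|^2&=\tfrac{6-2s}{5}\in\left(\tfrac{16}{15},\tfrac43\right),\\ \|Q(u)-Q(v)\|^2&=2-2s>\tfrac43.\end{aligned}$$
On $E$, a counted point of either type is therefore closer to every reference point of type $P$ than to any of type $Q$. Within each type, the distance is strictly decreasing in $s$. So $P(u)$ and $Q(u)$ rank all the reference points in the same order, and the two records coincide on $E$. ∎

In the dimension of MNIST, $d=784$, a cell test with $10^8$ samples thus has power less than $0.001$ above its level. The two distributions lie on parallel hyperplanes at distance $2/5$.

**Medians of p-values.** A common practice is to rerun PQMass many times on the same $N$ samples, choosing the reference points at random each time, and to report the median p-value (Stone, 2026). A point may then be a reference point in one run and a counted point in another.

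Each run is by itself a design of cost $N$ and reuse 1. If its p-value is conditionally valid, that value is at most $\alpha$ with probability at most $\alpha+\mathrm{Adv}$. The median is at most $\alpha$ only if at least half of the p-values are. By Markov's inequality, this has probability at most $2(\alpha+\mathrm{Adv})$. The lower bounds for reuse 1 therefore hold for this rule up to constant factors, for any number of runs.

## 3 Upper bounds

### 3.1 The exponents have the right order

We now show that PQMass detects every mean shift once its cells are small. The covering step is the standard one from nearest-neighbour theory (Kulkarni & Posner, 1995). Györfi & Weiss (2021) analyse the same random partitions for classification.

**Proposition 3.1.** *Let $d\ge2$ and $0<\varepsilon\le1$. Run PQMass once, with $\ell=\lceil(288/\varepsilon)^d\rceil$ reference points from each distribution, $n_R=2\ell$, and $m=n=\lceil160\,n_R/\varepsilon^2\rceil$. Reject when Pearson's statistic $\chi^2_{\rm PQM}$ is at least $20\,n_R$. This is a cell test of level $1/20$ with power at least $2/3$ against every $\varepsilon$-shifted pair. Its cost is at most $(C/\varepsilon)^{d+2}$ for an absolute constant $C$.*

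*Proof.* Let $A_i$ and $B_i$ be the two counts in cell $i$. Since $m=n$,
$$\chi^2_{\rm PQM}=\sum_i\frac{(A_i-B_i)^2}{A_i+B_i},$$
with empty cells omitted. Suppose the counted points are i.i.d. Given $A_i+B_i=c\ge1$, the count $A_i$ is hypergeometric, and $(A_i-B_i)^2$ has conditional mean $c(2n-c)/(2n-1)\le c$. So the statistic has mean at most $n_R$ for any reference points, and Markov's inequality gives the level.

For $0<s\le2$, the unit ball can be partitioned into at most $(1+4/s)^d\le(6/s)^d$ Borel sets of diameter at most $s$. Let $x\sim p$. A set of $p$-mass $\theta$ contains $x$ and no reference point with probability at most $\theta(1-\theta)^\ell\le1/\ell$. With $\eta=\varepsilon/48$, this gives $\mathbb P(\|x-z_{\pi(x)}\|>s)\le(\eta/s)^d$. Hence
$$\mathbb E\|x-z_{\pi(x)}\|\le\eta+\int_\eta^\infty(\eta/s)^d\,ds\le2\eta.\tag{6}$$
The same bound holds for $q$.

Put $Z=\frac1n\sum_i(A_i-B_i)z_i$. This is the difference of the sample means after each point has been replaced by its nearest reference point. By (6),
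$$\mathbb E\|Z-(\mu_p-\mu_q)\|\le4\eta+2n^{-1/2}\le\varepsilon/6.$$
So with probability at least $2/3$ we have $\|Z\|\ge\varepsilon/2$, and hence $\sum_i|A_i-B_i|\ge n\varepsilon/2$. On this event, the Cauchy–Schwarz inequality gives
$$\chi^2_{\rm PQM}\ge\frac{(n\varepsilon/2)^2}{2n}\ge20\,n_R.$$
The cost is $n_R+2n$, which is of the stated order. ∎

When this test rejects, the usual $\chi^2_{n_R-1}$ p-value is also below $1/20$, again by Markov's inequality.

If $\pi_*p=\pi_*q$, the mean quantization errors of $p$ and $q$ must sum to at least $\varepsilon$. By (6), this has probability at most $1/12$. So the exponent in Proposition 2.5(iii) also has the right order.

### 3.2 Two changes that remove the exponential cost

**Data-independent reference points give the parametric rate.** Choose a uniform unit vector $\theta$. For each pair $(x_i,y_i)$, draw $\tau_i$ uniformly from $[-1,1]$ and use the two reference points $(\tau_i\pm1)\theta$. The cell indices almost surely determine
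$$\Delta_i=\mathbf 1[\langle\theta,x_i\rangle>\tau_i]-\mathbf 1[\langle\theta,y_i\rangle>\tau_i].$$
If $p=q$, these variables are independent and centred given the reference points. Rejecting when $|\sum_{i\le n}\Delta_i|\ge\sqrt{20n}$ therefore has conditional level $1/20$.

In general, given $\theta$, they are i.i.d. with mean $\frac12\langle\theta,\mu_p-\mu_q\rangle$. For an $\varepsilon$-shifted pair, this mean has absolute value at least $c\varepsilon/\sqrt d$ with probability at least $0.9$, where $c>0$ is an absolute constant. By Chebyshev's inequality, $n=O(d\varepsilon^{-2})$ pairs give power $2/3$.

**The origins of the reference points give a dimension-free rate.** One can instead keep data-drawn reference points and stop conditioning on them. Consider the following trial.

1. **Draw labelled reference points.** Take independent fair signs $\sigma_1,\sigma_2,\sigma_3$. Draw $z_i$ from $p$ if $\sigma_i=1$, and from $q$ otherwise.
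2. **Locate one point.** Draw $x\sim r$ and find its nearest reference point, breaking ties uniformly at random.
3. **Compare the other two.** Output the product $W$ of the signs of the two remaining reference points.

The mean of $W$ is a variant of the ball divergence of Pan et al. (2018), whose high-dimensional behaviour was studied by Banerjee & Ghosh (2022). We include a direct bound to show that three Voronoi cells already carry the information that conditioning discards.

**Proposition 3.2.** *If $p=q$, then $W$ is a fair sign. If the pair is $\varepsilon$-shifted, then $\mathbb EW\ge\varepsilon^6/256$. Hence a sign test on $O(\varepsilon^{-12})$ independent trials has level $1/20$ and power at least $2/3$, in every dimension.*

*Proof.* If $p=q$, the signs are independent of all positions, which gives the first claim.

Fix $x$. Let $(\sigma,z)$ be one labelled reference point, let $D=\|x-z\|^2\in[0,4]$, and let $H$ be the distribution function of $D$. With $U$ independent and uniform on $[0,1]$, put
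$$V=H(D-)+U\bigl(H(D)-H(D-)\bigr).$$
Then $V$ is uniform on $[0,1]$. Almost surely, choosing the reference point with the smallest $V$ implements step 2.

Let $b(v)=\mathbb E[\sigma\mathbf 1[V>v]]$ and $\beta(x)=\max_v|b(v)|$. The function $b$ is 1-Lipschitz and vanishes at $0$ and $1$. Conditioning on the winner's value of $V$ gives
$$\mathbb E[W\mid x]=3\int_0^1b(v)^2\,dv\ge6\int_0^{\beta(x)}v^2\,dv=2\beta(x)^3.$$

Next let $\phi(x)=\mathbb E[\sigma D]$. The events $\{D>\tau\}$ and $\{V>H(\tau)\}$ agree almost surely. So $\phi(x)=\int_0^4b(H(\tau))\,d\tau$, and $|\phi(x)|\le4\beta(x)$.

Expanding the square in $D$ shows that $\phi(x)=\text{const}-\langle x,\mu_p-\mu_q\rangle$. Therefore
$$\varepsilon^2\le\int\phi\,dq-\int\phi\,dp\le2\int|\phi|\,dr\le8\int\beta\,dr.$$
Jensen's inequality now gives $\mathbb EW\ge2(\varepsilon^2/8)^3$. The last claim follows from Hoeffding's inequality. ∎

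## 4 Limitations

First, we determine the order of the exponent but not its value. For fixed $d\ge10$ and $\varepsilon\to0$, it lies between $\lfloor(d-1)/3\rfloor$ and $d+2$. The threshold $\varepsilon_d$ is exponentially small in $d$, and we do not prove a bound of the form $\varepsilon^{-cd}$ uniformly in both parameters. The exponent 12 in Proposition 3.2 has not been optimized.

Second, the lower bounds are worst-case statements for the Euclidean metric. They do not contradict the consistency results or the experiments of Lemos et al., and they do not cover a metric learned from the samples, for example by whitening.

Third, not every way of reusing data is covered. Proposition 2.5(i) weakens as the reuse $t$ grows, whereas Proposition 2.6 allows any reuse. Both keep reference points apart from counted points, and when these roles are mixed we treat only the median rule. In particular, we make no claim about the permutation test in the appendix of Lemos et al., which relabels all points and then redraws the reference points.

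## 5 Conclusion

We have shown that, in fixed dimension and as $\varepsilon\to0$, the worst-case cost of detecting a mean shift with PQMass is $\varepsilon^{-\Theta(d)}$. For a fixed shift of size at most $2/5$, it is $e^{\Theta(d)}$. The elementary guarantee obtained by making the cells smaller than the shift can therefore be improved by at most a constant factor in the exponent, for any number of regions and any conditionally calibrated statistic. Drawing the reference points independently of the data, or using their origins as evidence, brings the cost down to a polynomial.

## A Smooth densities

**Proposition A.1.** *Fix $N_0$ and $\gamma>0$. The pairs in Proposition 2.5(i) and (ii) can be replaced by pairs with $C^\infty$ densities supported in the unit ball and with the same means. For all designs of cost at most $N_0$, the stated bounds on $\mathrm{Adv}$ then increase by at most $\gamma$.*

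*Proof.* We add centred noise in two steps. Both noises are taken small enough to keep the supports in the open unit ball.

First replace the grid part $u$ of every point by $u+\xi$, where $\xi$ is independent and has a density. Take $\xi$ so small that every squared distance between grid parts changes by less than $4^{-j}/4$. Define keys and finalists using the unperturbed grid parts.

The gap of $\frac234^{-j}$ in (3) shows that reference points with different keys are ordered as before. Reference points with equal keys have the same binary string, so their new order does not depend on the string $g$ of the counted point. The proof of Proposition 2.2 therefore applies conditionally on $(u,\xi)$, with this order replacing the order of indices. So (5) still holds.

Distance ties now have probability zero. Indeed, two reference points almost surely have different perturbed grid parts. The difference of their squared distances to a counted point is then a nonconstant affine function of that point's noise $\xi$.

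Next add independent noise in all $d$ coordinates, with a centred $C^\infty$ density supported in a ball of radius $\omega$. The resulting laws $p'$ and $q'$ have $C^\infty$ densities. For one counted point and two reference points, let $\rho(\omega)$ be the probability that this step changes which reference point is nearer, maximized over the origins of the three points. Since ties have probability zero, $\rho(\omega)\to0$ as $\omega\to0$.

The index vector of a counted point changes with probability at most $N_0^2\rho(\omega)$. Condition on the old and new reference points, and apply this coupling to both distributions. Each term in (1) then increases by at most $2N_0^2\rho(\omega)$, so the bound on $\mathrm{Adv}$ increases by at most $N_0^3\rho(\omega)$. This is below $\gamma$ for small $\omega$. ∎
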